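# Sharp Bounds on the Duality Gap and the Dual Iterates of the Proximal Stochastic Gradient Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salim and Richtárik proved that the Proximal Stochastic Gradient Langevin Algorithm (PSGLA) makes a certain duality gap smaller than $\varepsilon$ in $O(1/\varepsilon^2)$ iterations. They left open what a small gap implies. We show that their complexity is exact, up to a universal constant, and we answer their question. The gap controls the dual variable through a dimension free inequality that needs no smoothness. It controls the primal variable in total variation through a Pinsker inequality, whose optimal constant is not universal. As a consequence, the dual iterates of PSGLA converge for every admissible nonsmooth potential. Their worst case complexity in 1-Wasserstein distance is $\Theta(1/\varepsilon^4)$. With exact gradients they also converge in 2-Wasserstein distance, but with no uniform rate.

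## 1 Introduction

Let $\mu^\star\propto\exp(-V)$ be a distribution on $\mathbb R^d$ with $V=F+G$, where $F$ is convex and $L$-smooth, and $G$ is convex and may be infinite. Given stochastic gradients of $F$ and i.i.d. standard Gaussian vectors $g^k$, PSGLA [9] computes

$$
x^{k+1/2}=x^k-\gamma\nabla f(x^k,\xi^{k+1})+\sqrt{2\gamma}\,g^{k+1},\qquad
x^{k+1}=\operatorname{prox}_{\gamma G}(x^{k+1/2}). \tag{1}
$$

Each iteration also produces a subgradient $y^{k+1}=(x^{k+1/2}-x^{k+1})/\gamma\in\partial G(x^{k+1})$, called the dual iterate. Its natural target is $\nu^\star=\nabla G\#\mu^\star$. We write $\mu^r$ and $\nu^k$ for the laws of $x^r$ and $y^k$.

Salim and Richtárik [16] attached a duality gap $\mathscr D_k\ge0$ to each iteration. Let $\sigma_F^2$ bound the variance of the stochastic gradients, let $R\ge W_2(\mu^0,\mu^\star)$, and set

$$C=\int\|\nabla G\|^2d\mu^\star+2(Ld+\sigma_F^2).$$

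They proved that

$$
\min_{j<k}\mathscr D_j\le\frac{R^2}{2\gamma k}+\frac{\gamma C}{2}, \tag{2}
$$

$$
\min_{1\le j\le k}W_2^2(\nu^j,\nu^\star)\le\frac1{\lambda_{G^*}+\gamma}\Big(\frac{R^2}{\gamma k}+\gamma C\Big), \tag{3}
$$

where $1/\lambda_{G^*}$ is the smoothness constant of $G$.

Without strong convexity, (2) is their only guarantee on the primal iterates, and they ask how it relates to the usual modes of convergence. For nonsmooth $G$ we have $\lambda_{G^*}=0$, so the right side of (3) never falls below $C$. This paper determines what (2) means and how far the two bounds can be improved.

### 1.1 Related works

**First, primal rates have been improved for more regular potentials.** Pedrotti and Whalley [15] showed that the Langevin algorithm has $W_2$ bias $O(\gamma)$ for smooth, strongly convex potentials. Xin and Zhang [18] obtained complexity $\tilde O(1/\varepsilon)$ for the Moreau–Yosida Langevin algorithm when $F$ is strongly convex and $G$ is Lipschitz. These results do not cover the class of [16]. Ehrhardt et al. [10] extended the analysis of [16] to inexact proximal steps. We know of no lower bound for the gap, and of no convergence rate for $\nu^k$ that covers this class.

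**Second, the primal part of the gap appears in quantitative transport inequalities.** It contains the remainder term that Barthe and Kolesnikov [3] and Cordero-Erausquin [6] bound from below by a transport cost, modulo translations. Figalli, Maggi and Pratelli [11] turn a similar remainder into an $L^1$ estimate for sets. Our Theorem 3(a) follows these ideas, and the estimate (13) in its proof is a variant of [6]. The new step is to remove the translation by means of the dual part of the gap.

**Finally, the dual part of the gap is a Kantorovich gap.** Such gaps underlie the stability theory of transport maps, either for Lipschitz maps [12] or for compactly supported sources with bounded density [8]; see also [5]. Neither condition is available here. We use the Fisher information of the target as an averaged smoothness constant. Averaged curvature is used for primal bounds in [7, 17].

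### 1.2 Contributions

*Under the assumptions of [16], we identify the distances that the duality gap controls, and we show that the resulting guarantees for PSGLA cannot be improved.* More precisely:

- We prove that the gap controls the dual variable for nonsmooth $G$ (Theorem 2).
- We prove a Pinsker inequality for the gap, with a constant of optimal order. The gap also controls $W_1$, but in general no $W_q$ with $q>1$ (Theorem 3 and Proposition 4).
- We show that (3) is the endpoint of a family of bounds on $W_q^q(\nu^k,\nu^\star)$ with bias $\gamma^{1-q/2}C$, for $1\le q\le2$ (Theorem 5). With exact gradients, convergence persists at $q=2$ (Proposition 6).
- We prove matching lower bounds for this bias, for the complexity $CR^2/\varepsilon^2$ of the gap, and for the complexity $C^3R^2/\varepsilon^4$ of the dual iterates in $W_1$ (Theorem 7).

Section 2 collects background. Sections 3 and 4 treat the dual and the primal variable, and Section 5 treats PSGLA. All proofs are in the appendix.

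## 2 Background

We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$. Matrices carry the Frobenius norm, and $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

### 2.1 Convex analysis

We denote by $G^*$ the Fenchel transform of $G$. The Moreau envelope $G^\gamma(z)=\min_x\{G(x)+\|x-z\|^2/2\gamma\}$ is convex and smooth. It satisfies $G^\gamma\le G$, and $y^{k+1}=\nabla G^\gamma(x^{k+1/2})$.

Hardy's inequality [14] states that, for a bounded open convex set $U$ and $f\in H_0^1(U)$,

$$\int_U \frac{f^2}{\operatorname{dist}(\cdot,\partial U)^{2}}\le4\int_U\|\nabla f\|^2 .$$

### 2.2 Optimal transport and isoperimetry

Let $\rho$ be the density of $\mu^\star$, let $\Omega$ be the interior of $\operatorname{dom}G$, and let $x^\star\sim\mu^\star$. Inside an expectation, functions written without an argument are evaluated at $x^\star$. We denote by $\mu_a^\star$ the law of $x^\star+a$, and by $T_\mu$ the Brenier map from $\mu^\star$ to $\mu\in\mathcal P_2$. We set $\mathcal H(\mu)=\int\log\mu\,d\mu$ and $\mathcal E_F(\mu)=\int F\,d\mu$.

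For $u\in BV_{\rm loc}(\Omega)$ we write $Du=\nabla u\,dx+D^su$, where $D^su$ is singular [1]. The map $T_\mu$ belongs to this space, and both parts of $DT_\mu$ are symmetric positive semidefinite.

Suppose that a map $S$ is injective and approximately differentiable on a set of full $\mu^\star$ measure, with $\det\nabla S>0$. By [2, Lemma 5.5.3], $S\#\mu^\star$ has a density $m$, and

$$m(S(x))\det\nabla S(x)=\rho(x)\quad\text{for }\mu^\star\text{-a.e. }x. \tag{4}$$

Let $\psi$ be the inverse Cheeger constant of $\mu^\star$. It is the least number such that

$$\mathbb E|f-\operatorname{med}f|\le\psi\int_\Omega\rho\,d|Df|\qquad\text{for all }f\in BV_{\rm loc}(\Omega). \tag{5}$$

It is finite for every log concave distribution, and the Poincaré constant is at most $4\psi^2$. In dimension one, $\psi=\sup\min\{\Phi,1-\Phi\}/\rho$, where $\Phi$ is the distribution function [4].

### 2.3 Assumptions and the duality gap

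The assumptions of [16] are in force throughout.

**Assumption 1.** $F$ is convex and $L$-smooth. $G$ is proper, convex and lower semicontinuous, and $0<\int e^{-V}<\infty$.

**Assumption 2.** $\rho\in W^{1,1}_{\rm loc}(\mathbb R^d)$, and $y^\star=\nabla G(x^\star)$ is square integrable.

**Assumption 3.** The stochastic gradients are unbiased, and $\mathbb E\|\nabla f(x,\xi)-\nabla F(x)\|^2\le\sigma_F^2$ for all $x$.

Define the Fisher information and a scale invariant condition number by

$$I=\mathbb E\|\nabla V\|^2,\qquad K=\psi^2I .$$

**Lemma 1.** We have $I\le C$ and $d\le4K$.

For $\mu\in\mathcal P_2$ and a square integrable random vector $y$, the duality gap of [16] is $\mathscr D(\mu,y)=\mathscr P(\mu)+\mathbb E\eta$, where

$$
\begin{aligned}
\mathscr P(\mu)&=(\mathcal H+\mathcal E_F)(\mu)-(\mathcal H+\mathcal E_F)(\mu^\star)+\mathbb E\langle y^\star,T_\mu(x^\star)-x^\star\rangle,\\
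\eta&=G(x^\star)+G^*(y)-\langle x^\star,y\rangle .
\end{aligned} \tag{6}
$$

Both $\mathscr P(\mu)$ and $\eta$ are nonnegative [16, Theorem 3].

We call $(\mu,y)$ a *$\gamma$-proximal pair* if $y=\nabla G^\gamma(T_\mu(x^\star))$. The quantity $\mathscr D_k$ is the gap of the $\gamma$-proximal pair with $\mu=\mu^{k+1/2}$. For this pair, $y\sim\nu^{k+1}$.

If $\gamma\le1/L$ and $F$ is $\lambda_F$-strongly convex with $\lambda_F\geq 0$, then [16, Theorem 5] gives

$$
2\gamma\mathscr D_k+\gamma^2W_2^2(\nu^{k+1},\nu^\star)\le(1-\gamma\lambda_F)W_2^2(\mu^k,\mu^\star)-W_2^2(\mu^{k+1},\mu^\star)+\gamma^2C. \tag{7}
$$

## 3 The duality gap and the dual variable

When $G$ is smooth, $\eta\ge\frac{\lambda_{G^*}}2\|y-y^\star\|^2$. Near a kink of $G$ there is no such pointwise bound. The following substitute holds on average.

**Theorem 2.** For every square integrable $y$ and every $h>0$,

$$\mathbb E\min\{1,h\|y-y^\star\|\}\le2\big(\mathscr D(\mu^\star,y)+h^2I\big). \tag{8}$$

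If the gap is at most $\delta$, the choice $h=\sqrt{\delta/I}$ gives

$$\mathbb E\min\big\{\|y-y^\star\|,\sqrt{I/\delta}\big\}\le4\sqrt{I\delta}.$$

In particular, a vanishing gap forces $y\to y^\star$ in probability.

The idea of the proof is that two distant approximate subgradients at $x^\star$ create a large second difference of $V$. Second differences of $V$ are in turn controlled by the Hellinger distance between translates of $\mu^\star$.

## 4 The duality gap and the primal variable

If $F=0$, then $\mathscr P$ is invariant under translations. A general pair with zero gap can therefore be arbitrarily far from $\mu^\star$. For proximal pairs, the dual part of the gap detects the translation.

**Theorem 3 (Pinsker inequality for the gap).** Let $\mu\in\mathcal P_2$.

(a) If $a$ is the mean of $\mu$ minus the mean of $\mu^\star$, then $\mathrm{TV}(\mu,\mu_a^\star)\lesssim\sqrt{K\mathscr P(\mu)}$.

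(b) If $(\mu,y)$ is a $\gamma$-proximal pair, then

$$\mathrm{TV}(\mu,\mu^\star)\lesssim\tau:=\sqrt{K\,\mathscr D(\mu,y)}+\sqrt{\gamma C}.$$

If $\tau$ is below a universal constant, then also $W_1(\mu,\mu^\star)\lesssim\psi\tau$.

Part (b) answers the question of [16]. The next examples show that the factor $K$, the square root and the index of $W_1$ are all optimal.

**Proposition 4.** Let $d=1$ and $\sigma_F=0$.

(a) Let $F=0$ and $G(x)=\max\{x,-Mx\}$ with $M\ge1$. Then $C=K=M$. For every $\gamma\le M^{-2}$, some initialization of PSGLA gives $\mathscr D_0\le2/K$ and $\mathrm{TV}(\mu^{1/2},\mu^\star)\ge0.99$.

(b) Let $F(x)=x^2/2$, $G=0$ and $|a|\le1$. For every $\gamma$, the proximal pair with $\mu=\mu_a^\star$ has gap $a^2/2$, and $\mathrm{TV}(\mu,\mu^\star)\gtrsim|a|$.

(c) Let $F=0$ and $G(x)=|x|$. There are $\frac1n$-proximal pairs $(\mu_n,y_n)$ whose gap tends to zero while $W_q(\mu_n,\mu^\star)\to\infty$ for every $q>1$.

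Thus the gap differs from the Kullback–Leibler divergence in an essential way. No universal threshold on the gap guarantees a good sample: in the worst case, the threshold has order $1/K$.

## 5 Main results

Let $\bar\nu^k=\frac1k\sum_{j=1}^k\nu^j$ be the law of a uniformly chosen dual iterate.

**Theorem 5.** For $\gamma\le1/L$ and $q\in[1,2]$,

$$
W_q^q(\bar\nu^k,\nu^\star)\le\frac1k\sum_{j=1}^kW_q^q(\nu^j,\nu^\star)\le\gamma^{-q/2}\Big(\frac{2R^2}{\gamma k}+12\gamma C\Big). \tag{9}
$$

At $q=2$ this is (3) with $\lambda_{G^*}=0$, up to constants. For every $q<2$, the bias vanishes with $\gamma$.

Given $\varepsilon\le\sqrt C$, take $\gamma=(\varepsilon/24C)^2$. Then $W_1(\bar\nu^k,\nu^\star)\le\varepsilon$ after $O(1+C^3R^2/\varepsilon^4)$ iterations. If $\lambda_F>0$, then by (7) we may take $R^2=2\gamma C/\lambda_F$ after a burn-in, and the total becomes $\tilde O(C^2/(\lambda_F\varepsilon^2))$.

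At the endpoint $q=2$, convergence still holds for each fixed target.

**Proposition 6.** Fix $F$, $G$ and $\mu^0\in\mathcal P_2$, and use exact gradients. If $\gamma\to0$ and $\gamma^2k\to\infty$, then

$$\frac1k\sum_{j<k}\Big(\frac{\mathscr D_j}{\gamma}+W_2^2(\nu^{j+1},\nu^\star)\Big)\to0 .$$

We now turn to the lower bounds. All of them have $F=0$ and $\sigma_F=0$, so gradient noise plays no role.

**Theorem 7 (Lower bounds).** There is a universal $c>0$ such that the following holds for all $C_0,R>0$.

(a) *Gap.* Let $0<\varepsilon\le c$. There are a target on $\mathbb R^2$ with $C\le C_0$ and a law $\mu^0$ with $W_2(\mu^0,\mu^\star)\le R$ such that, for every $\gamma>0$,

$$\min_{j<k}\mathscr D_j>\varepsilon\qquad\text{whenever }1\le k\le c\,C_0R^2/\varepsilon^2 .$$

(b) *Dual complexity.* Let $0<\varepsilon\le c\min\{\sqrt{C_0},C_0R\}$. There are a target on $\mathbb R^3$ and a law $\mu^0$, with the same two bounds, such that, for every $\gamma>0$,

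$$W_1(\bar\nu^k,\nu^\star)>\varepsilon\qquad\text{whenever }1\le k\le c\,C_0^3R^2/\varepsilon^4 .$$

(c) *Dual bias.* Let $\gamma C_0\le1$. There is a target on $\mathbb R$ with $C\le C_0$ such that, for every $\mu^0$, $k\ge2$ and $q\in[1,2]$,

$$W_q^q(\nu^k,\nu^\star)\ge c\,\gamma^{1-q/2}C_0 .$$

(d) *A fixed target.* Let $G(x)=x-\alpha\log x$ on $(0,\infty)$, with $1<\alpha\le2$. For every $\gamma\le1$, $\mu^0$, $k\ge2$ and $q\in[1,2]$,

$$W_q^q(\nu^k,\nu^\star)\ge c\,\gamma^{(1+\alpha-q)/2}.$$

Part (a) matches the complexity given by (2). Parts (b) and (c) match Theorem 5. At $q=2$, part (c) shows that the nonvanishing term $C$ in (3) is necessary.

The targets in (a)–(c) depend on the accuracy or on the step size. Part (d) concerns Gamma distributions, a family used in the experiments of [16]. As $\alpha\downarrow1$, its exponent approaches the worst case exponent.

## 6 Conclusion

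The duality gap of [16] controls the dual variable in probability and, for proximal pairs with small step size, the primal variable in total variation and in $W_1$. The complexity proved for it in [16] is exact, and so is the $W_1$ complexity that it yields for the dual iterates.

Our lower bounds concern PSGLA with a constant step size. They do not cover step size schedules or other algorithms. For $q>1$, we have shown that the bias term of (9) is optimal, but not the transient term.

# Appendix

## A Postponed proofs

### A.1 Proof of Lemma 1

We start with two lemmas that are also used later.

**Lemma 8.** For $x\in\Omega$, let $\ell(x)=1/\operatorname{dist}(x,\{V>V(x)+1\})$. Then $\mathbb E\ell^2\le16I$, and for every $u\in\mathbb R^d$,

$$\min\{1,V(x+u)-V(x)\}\le\ell(x)\|u\|.$$

*Proof.* The second claim follows from convexity along the ray from $x$ in the direction $u$.

For the first claim, let $s\in\mathbb R$. Let $U_s$ be the interior of the bounded convex set $\{V\le s+1\}$, and let $f_s=\min\{1,(s+1-V)_+\}$. The function $f_s$ is a Lipschitz function of $\rho$. By Assumption 2, its weak gradient on $\mathbb R^d$ is $-\nabla V\,\mathbf 1_{s<V<s+1}\in L^2$. Since $f_s$ vanishes a.e. outside $U_s$, it belongs to $H_0^1(U_s)$.

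If $s<V(x)<s+1$, then $\ell(x)\le1/\operatorname{dist}(x,\partial U_s)$. Hardy's inequality gives

$$\int_{s<V<s+1}(s+1-V)^2\ell^2\le4\int_{s<V<s+1}\|\nabla V\|^2 .$$

Multiply by $e^{-s}$ and integrate over $s$. This yields $(2e-5)\,\mathbb E\ell^2\le4(e-1)I$. ∎

**Lemma 9.** Let $u\in L^2(\mu^\star;\mathbb R^d)\cap BV_{\rm loc}(\Omega)$. If $\operatorname{div}u\ge0$ or $\int\rho\,d|Du|<\infty$, then

$$\mathbb E\langle\nabla V,u\rangle=\int_\Omega\rho\,d(\operatorname{div}u). \tag{10}$$

*Proof.* Let $\varrho=\operatorname{dist}(\cdot,\Omega^c)$, so that $\varrho\ge1/\ell$. Set

$$\zeta_n=\min\{1,(n\varrho-1)_+\}\,\min\{1,(2-\|x\|/n)_+\}.$$

These Lipschitz functions have compact support in $\Omega$ and increase to $1$. By Lemma 8,

$$\mathbb E\|\nabla\zeta_n\|^2\le8\,\mathbb E[\ell^2;\varrho\le2/n]+2/n^2\to0.$$

Now pass to the limit in $\int\zeta_n\rho\,d(\operatorname{div}u)=\mathbb E\langle\zeta_n\nabla V-\nabla\zeta_n,u\rangle$. ∎

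By (10), $\mathbb E\nabla V=0$ and $\mathbb E\langle\nabla V,\nabla F\rangle=\mathbb E\Delta F\le Ld$. Expanding $\|\nabla V-\nabla F\|^2$ gives

$$I=\mathbb E\|y^\star\|^2+2\,\mathbb E\Delta F-\mathbb E\|\nabla F\|^2\le C. \tag{11}$$

Finally, (10) and the Poincaré inequality give $d=\mathbb E\langle\nabla V,x^\star-\mathbb Ex^\star\rangle\le\sqrt{4\psi^2dI}$. This proves Lemma 1.

### A.2 Proof of Theorem 2

Fix $u\in\mathbb R^d$. The definitions of $\eta$ and $y^\star$ give

$$G(x^\star+u)\ge G(x^\star)+\langle y,u\rangle-\eta,\qquad G(x^\star-u)\ge G(x^\star)-\langle y^\star,u\rangle .$$

Add these inequalities, use the convexity of $F$, and repeat with $-u$ in place of $u$. We obtain

$$|\langle y-y^\star,u\rangle|\le\eta+\Delta_u,\qquad\Delta_u:=V(x^\star+u)+V(x^\star-u)-2V(x^\star)\in[0,\infty].$$

Let $\omega(t)=1-e^{-t/2}$. By Assumption 2, $\sqrt\rho\in H^1(\mathbb R^d)$, with gradient $-\frac12\sqrt\rho\,\nabla V$. Since $\{\rho>0\}$ is convex,

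$$
\mathbb E\,\omega(\Delta_u)=1-\int\sqrt{\rho(x+u)\rho(x-u)}\,dx=\tfrac12\big\|\sqrt\rho(\cdot+u)-\sqrt\rho(\cdot-u)\big\|_{L^2}^2\le\tfrac12\mathbb E\langle\nabla V,u\rangle^2 .
$$

The function $\omega$ is increasing and subadditive, and $\omega(t)\le t/2$. Hence

$$\mathbb E\,\omega(|\langle y-y^\star,u\rangle|)\le\tfrac12\big(\mathbb E\eta+\mathbb E\langle\nabla V,u\rangle^2\big).$$

Average this over $u\sim\mathcal N(0,h^2\mathrm{Id})$. The right side becomes $\frac12(\mathbb E\eta+h^2I)$. The left side becomes $\mathbb E\,\omega(h\|y-y^\star\|\,|g|)$, where $g$ is an independent standard normal variable.

By concavity and monotonicity, $\omega(ts)\ge\min\{1,t\}\,\omega(s)$. Moreover $\mathbb E\,\omega(|g|)=1-2e^{1/8}\,\mathbb P(g>\frac12)>\frac14$. Inequality (8) follows. ∎

### A.3 Proof of Theorem 3

Let $\delta>0$ be an upper bound on $\mathscr P(\mu)$ for claim (a), and on $\mathscr D(\mu,y)$ for claim (b). It suffices to prove the claims with $\delta$ in place of these quantities.

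We may assume that $K\delta$, and also $\gamma C$ for claim (b), are below a small universal constant. By Lemma 1, $\delta\le d\delta\le4K\delta\le1$. We add a constant to $G$ so that $\rho=e^{-V}$. The proof has five parts.

**Part I. A formula for the primal gap.** Let $v=T_\mu-\mathrm{id}$. Since $\mathcal H(\mu)<\infty$, the map $T_\mu$ is a.e. injective and the eigenvalues $\lambda_i$ of $\nabla v$ exceed $-1$. By (4), $\mathcal H(\mu)-\mathcal H(\mu^\star)=-\mathbb E\log\det\nabla T_\mu$. Applying (10) to $T_\mu$ and to $\mathrm{id}$, we get

$$\mathscr P(\mu)=\mathbb E\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)+\int\rho\,d\operatorname{tr}D^sv+\mathbb EB_F, \tag{12}$$

where $B_F(x)=F(x+v)-F(x)-\langle\nabla F(x),v\rangle\ge0$.

Let $n=\|\nabla v\|$ and $N(t)=\min\{t^2,t\}$. We have $\lambda-\log(1+\lambda)\ge N(|\lambda|)/4$, and $t\mapsto N(\sqrt t)$ is subadditive. Therefore

$$\mathbb EN(n)\le4\delta,\qquad\mathbb En\le6\sqrt\delta,\qquad\int\rho\,d|D^sv|\le\delta,\qquad\mathbb EB_F\le\delta .$$

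**Part II. The displacement is nearly constant.** Apply (5) to $\langle g,v\rangle$ and average over a standard Gaussian vector $g$. For an independent copy $x'$ of $x^\star$, this gives

$$\mathbb E\|v(x^\star)-v(x')\|\lesssim\psi\int\rho\,d|Dv|\lesssim\psi\sqrt\delta.$$

Since $a=\mathbb Ev$, we obtain $\mathbb E\|v-a\|\lesssim\psi\sqrt\delta$. A median $m_0$ of $\|v-a\|$ obeys the same bound.

Let $f=\min\{\psi,(\|v-a\|-m_0)_+\}$. The function $f^2$ has median zero, and $|D(f^2)|\le2fn\,dx+2\psi|D^sv|$. Treating $n\le1$ and $n>1$ separately shows that $2\psi fn\le\frac12f^2+2\psi^2N(n)$. Thus (5) gives $\mathbb Ef^2\le20\psi^2\delta$, and so

$$\mathbb E\min\{\psi,\|v-a\|\}^2\lesssim\psi^2\delta. \tag{13}$$

**Part III. Comparison with a translate.** Let $\Pi$ be either the identity or, for some $\beta>0$, the truncation

$$\Pi(w)=\frac{w}{2\sqrt{1+3\|w\|^2/\beta^2}} .$$

The truncation is the gradient of a convex function. It satisfies $0\prec\nabla\Pi\preceq\frac12\mathrm{Id}$ and $\|\Pi\|\le\beta$. Set $u=\Pi\circ v$ and $S=\mathrm{id}+u$.

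The map $S$ is a.e. injective. For the identity this was noted in Part I. For the truncation, suppose that $S(x)=S(x')$. Cocoercivity of $\Pi$ gives

$$\langle v(x)-v(x'),x-x'\rangle\le-2\|x-x'\|^2.$$

By monotonicity of $T_\mu$, the left side is at least $-\|x-x'\|^2$. Hence $x=x'$.

Write $A=\nabla\Pi(v)$. The matrix $\nabla u=A\nabla v$ is similar to $A^{1/2}\nabla v\,A^{1/2}$. Its eigenvalues $\kappa_i$ are therefore real, with $\sum_i\kappa_i^2\le n^2$ and $\kappa_i>-1$. For the truncation, $\kappa_i>-\frac12$.

We now use (4), Lemma 8, and the inequality $(1-\prod t_i)_+\le\sum(1-t_i)_+$ for $t_i\geq 0$:

$$
\mathrm{TV}(S\#\mu^\star,\mu^\star_{\Pi(a)})=\mathbb E\Big(1-\frac{\rho(S-\Pi(a))}{\rho}\det\nabla S\Big)_+\le\mathbb E\min\{1,\ell\|v-a\|\}+\sqrt d\,\mathbb En .
$$

The first term on the right is at most $\mathbb P(\|v-a\|>\psi)+\mathbb E[\ell\min\{\psi,\|v-a\|\}]$. By (13), Lemma 8 and the Cauchy–Schwarz inequality,

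$$\mathrm{TV}(S\#\mu^\star,\mu^\star_{\Pi(a)})\lesssim\sqrt{K\delta}. \tag{14}$$

Taking $\Pi=\mathrm{id}$ proves claim (a).

**Part IV. The truncated map nearly preserves $\mu^\star$.** From now on $\Pi$ is the truncation. Let $\tilde\rho=e^{-F-G^\gamma}\ge\rho$. We first bound the mass of $\tilde\rho$.

For every $z$, $G^\gamma(z)\ge G(x^\star)+\langle y^\star,z-x^\star\rangle-\frac\gamma2\|y^\star\|^2$. Taking $z=T_{\mu'}(x^\star)$ gives, for every $\mu'\in\mathcal P_2$,

$$\mathcal H(\mu')+\mathcal E_{F+G^\gamma}(\mu')\ge\mathscr P(\mu')-\gamma C/2\ge-\gamma C/2 .$$

Choose $\mu'$ proportional to $\tilde\rho$ on a ball, and let the ball grow. We obtain $\int\tilde\rho\le e^{\gamma C/2}$.

Define $\Lambda=-\log\big(\tilde\rho(S)\det\nabla S/\rho\big)$. By (4), $\mathbb Ee^{-\Lambda}\le e^{\gamma C/2}$.

We have $u=\theta v$ with $\theta\in[0,1]$, and $y=\nabla G^\gamma(x^\star+v)$. Convexity therefore gives

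$$G^\gamma(x^\star+u)\le G(x^\star)+\langle y,u\rangle,\qquad F(x^\star+u)\le F(x^\star)+\langle\nabla F,u\rangle+B_F .$$

Also $\kappa-\log(1+\kappa)\le N(|\kappa|)$ for $\kappa\ge-\frac12$. With $r=\|y-y^\star\|$, it follows that

$$\Lambda\le\chi+dN(n)+B_F+\beta r,\qquad\chi:=\langle\nabla V,u\rangle-\operatorname{tr}\nabla u .$$

By (10), $\mathbb E\chi=\int\rho\,d\operatorname{tr}D^su\le\sqrt d\,\delta$.

Let $\mathcal B=\{r>\sqrt{I/\delta}\}$. Theorem 2 gives $\mathbb P(\mathcal B)\le4\delta$ and $\mathbb E[r;\mathcal B^c]\le4\sqrt{I\delta}$. Since $n\le1+N(n)$, we also have

$$\mathbb E[|\chi|;\mathcal B]\le2\beta\sqrt{I\delta}+8\sqrt d\,\delta .$$

Consequently $\mathbb E[\Lambda;\mathcal B^c]\lesssim K\delta+\beta\sqrt{I\delta}$, and

$$\mathbb E[e^{-\Lambda}-1+\Lambda;\mathcal B^c]\le e^{\gamma C/2}-1+\mathbb P(\mathcal B)+\mathbb E[\Lambda;\mathcal B^c]\lesssim\tau^2+\tau\beta/\psi .$$

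Finally, $(1-e^{-t})_+^2\le2(e^{-t}-1+t)$ for all real $t$. Hence

$$\mathrm{TV}(S\#\mu^\star,\mu^\star)\le\mathbb E(1-e^{-\Lambda})_++\int(\tilde\rho-\rho)\lesssim\tau+\sqrt{\tau\beta/\psi}. \tag{15}$$

**Part V. The translation is small.** If $a=0$, claim (b) follows from Parts II and III. Otherwise take $\beta=\min\{\|a\|,\psi\}$. Set $b=\Pi(a)$, so that $\|b\|\ge\beta/4$, and let $t=\mathrm{TV}(\mu_b^\star,\mu^\star)$.

Apply (5) to half-spaces orthogonal to $b$ and integrate the resulting differential inequality. The mass lying at distance more than $s$ beyond the median hyperplane is at most $\frac12e^{-s/\psi}$. Therefore

$$t\ge\tfrac12\big(1-e^{-\|b\|/\psi}\big)\gtrsim\beta/\psi.$$

Now (14) and (15) give $t\lesssim\tau+\sqrt{\tau t}$. Thus $t\lesssim\tau$ and $\beta\lesssim\psi\tau$.

For small $\tau$, this forces $\beta=\|a\|$, so that $b=a/4$. By the triangle inequality, $\mathrm{TV}(\mu_a^\star,\mu^\star)\le4t\lesssim\tau$. Together with claim (a), this proves the total variation bound. Lastly,

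$$W_1(\mu,\mu^\star)\le\|a\|+\mathbb E\|v-a\|\lesssim\psi\tau. \qquad∎$$

### A.4 Proof of Proposition 4

(a) We have $\mathbb P(x^\star<0)=1/(M+1)$, so $C=I=M$. Moreover $(1-\Phi)/\rho=1$ on $(0,\infty)$ and $\Phi/\rho=1/M$ on $(-\infty,0)$. Hence $\psi=1$ and $K=M$.

If $\mu^0=\mu^\star$, then (7) gives $\mathscr P(\mu^{1/2})\le\gamma C/2\le1/(2M)$. Starting from $\mu_a^\star$ instead translates $\mu^{1/2}$ by $a$. This leaves $\mathscr P$ unchanged, because $\mathbb Ey^\star=0$.

As $a\to\infty$, the total variation tends to $1$ and $y\to1$ pointwise. Since $G^*$ vanishes on its domain $[-M,1]$, dominated convergence gives $\mathbb E\eta\to\mathbb E[G(x^\star)-x^\star]=1/M$.

(b) Here $y=y^\star=0$, and the claim follows from (6).

(c) Let $p_n=\mathbb P(x^\star>n)=e^{-n}/2$. Let $\mu_n$ be the image of $\mu^\star$ under the increasing map $x\mapsto x+\mathbf 1_{x>n}/(np_n)$.

The entropy is unchanged, so $\mathscr P(\mu_n)=1/n$. Also $\eta\le|x^\star|\mathbf 1_{|x^\star|\le1/n}\le1/n$. However, $W_q^q(\mu_n,\mu^\star)=p_n^{1-q}n^{-q}\to\infty$. ∎

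### A.5 Proof of Theorem 5

Let $(\mu^{j+1/2},y)$ be the proximal pair of iteration $j$. Set $r=\|y-y^\star\|$ and $w_j=W_2(\nu^{j+1},\nu^\star)$. Since $\|y\|_{L^2}\le w_j+\sqrt C$, we have $\mathbb Er^2\le2w_j^2+8C$.

For $t\ge0$, $t^q\le\min\{1,t\}+t^2$. Theorem 2 with $h=\sqrt\gamma$, together with $I\le C$, gives

$$\gamma^{q/2}W_q^q(\nu^{j+1},\nu^\star)\le\mathbb E(\sqrt\gamma\,r)^q\le2\mathscr D_j+2\gamma w_j^2+10\gamma C .$$

Summing (7) gives $\frac1k\sum_{j<k}(2\mathscr D_j+\gamma w_j^2)\le R^2/(\gamma k)+\gamma C$. This proves the second inequality in (9). The first follows from the convexity of $W_q^q$. ∎

### A.6 Proof of Proposition 6

We rederive (7) and keep the terms of order $\gamma^2$. For $u\in[0,1]$, let $m_u^j$ be the law of $x^j-\gamma\nabla F(x^j)+\sqrt{2\gamma u}\,g^{j+1}$. Write $\mathcal I(m)=\int\|\nabla\log m\|^2dm$ and $\mathcal W(m)=W_2^2(m,\mu^\star)$.

Convexity and smoothness of $F$ give

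$$\mathcal W(m_0^j)\le\mathcal W(\mu^j)-2\gamma\big(\mathcal E_F(m_0^j)-\mathcal E_F(\mu^\star)\big)-\gamma^2(1-\gamma L)\int\|\nabla F\|^2d\mu^j .$$

Along the heat flow, $\frac12\frac d{dt}\mathcal W\le\mathcal H(\mu^\star)-\mathcal H$ and $\frac d{dt}\mathcal H=-\mathcal I$ [2, Chapter 11]. Hence

$$\mathcal W(m_1^j)\le\mathcal W(m_0^j)-2\gamma\big(\mathcal H(m_1^j)-\mathcal H(\mu^\star)\big)-2\gamma^2\int_0^1u\,\mathcal I(m_u^j)\,du .$$

For the proximal step, [16, Lemma 4] gives

$$\mathcal W(\mu^{j+1})\le\mathcal W(m_1^j)-2\gamma\,\mathbb E\big[\eta+\langle y^\star,T_{m_1^j}(x^\star)-x^\star\rangle\big]-\gamma^2w_j^2+\gamma^2\mathbb E\|y^\star\|^2 .$$

Add the three inequalities, use $\mathcal E_F(m_1^j)-\mathcal E_F(m_0^j)=\gamma\int_0^1\!\int\Delta F\,dm_u^j\,du$, and average over $j<k$. Let bars denote averaged laws. Since $\mathcal I$ is convex,

$$
\begin{aligned}
\frac1k\sum_{j<k}\Big(\frac{2\mathscr D_j}\gamma+w_j^2\Big)\le{}&\frac{R^2}{\gamma^2k}+\mathbb E\|y^\star\|^2-(1-\gamma L)\int\|\nabla F\|^2d\bar\mu\\
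&+2\int_0^1\Big(\int\Delta F\,d\bar m_u-u\,\mathcal I(\bar m_u)\Big)du .
\end{aligned} \tag{16}
$$

By (7), the average gap tends to zero. Theorem 3 and Jensen's inequality then give $\bar m_1\to\mu^\star$ in total variation. As $\gamma\to0$, the Gaussian increments vanish and $(\mathrm{id}-\gamma\nabla F)^{-1}\to\mathrm{id}$ locally uniformly. Hence $\bar\mu$ and every $\bar m_u$ converge weakly to $\mu^\star$.

The left side of (16) is nonnegative, and $\mathcal I(\bar m_u)$ is nonincreasing in $u$. So $\mathcal I(\bar m_u)$ stays bounded for each fixed $u>0$. The densities of $\bar m_u$ are then tight and bounded in $W^{1,1}$, and therefore converge in $L^1$. Since $0\le\Delta F\le Ld$ a.e., we get $\int\Delta F\,d\bar m_u\to\mathbb E\Delta F$.

By lower semicontinuity and Fatou's lemma, the upper limit of the right side of (16) is at most

$$\mathbb E\|y^\star\|^2-\mathbb E\|\nabla F\|^2+2\,\mathbb E\Delta F-I.$$

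This is zero by (11). ∎

### A.7 Proof of Theorem 7

We use two elementary properties of PSGLA with $F=0$.

*Scaling.* Replacing $G$ by $G(\cdot/s)$ and $\gamma$ by $s^2\gamma$ multiplies the primal variables by $s$. It divides the dual variables by $s$ and divides $C$ by $s^2$. The gaps are unchanged.

*Products.* For a separable $G$ and a product initial law, the factors evolve independently. The quantities $C$, $W_2^2(\mu^0,\mu^\star)$ and $\mathscr D_k$ add over the factors.

The first example below rules out large step sizes. The other two rule out short runs.

**Lemma 10.** Let $1<\alpha\le2$ and $b\in(0,\infty]$. Let $G(x)=x-\alpha\log\min\{x,b\}$ for $x>0$, and $G=+\infty$ elsewhere. Let $0<h\le\min\{1,b,\sqrt\gamma\}$ and $p=\mu^\star((0,h))$.

Let $\nu$ be any average of laws $\nu^{k+1}$ for which $x^k\ge0$ a.s. Then every coupling $(y,y^\star)$ of $\nu$ and $\nu^\star$ satisfies

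$$\mathbb P(|y-y^\star|\ge1/h)\ge p/2000 .$$

*Proof.* Assumptions 1 and 2 hold because $\alpha>1$. For $u\ge1$, let $y_u=1-\alpha u/h\in\partial G(h/u)$ and $A_u=(-\infty,y_u)$. Then $\nu^\star(A_1)=p$, and a change of variables gives

$$\nu^\star(A_u)=\mu^\star((0,h/u))\ge u^{-3}p.$$

The event $y^{k+1}\in A_u$ is the event $x^{k+1/2}<h/u+\gamma y_u=-\sqrt\gamma\,s_u$, where

$$s_u=\frac{\sqrt\gamma}h(\alpha u-h)-\frac h{u\sqrt\gamma}.$$

We have $s_2>0$ and $s_{10}-s_2\ge8$. Given $x^k$, the variable $x^{k+1/2}/\sqrt\gamma$ is Gaussian with variance $2$ and nonnegative mean. For $t,w\ge0$, a standard normal $g$ satisfies $\mathbb P(g>t+w)\le e^{-w^2/2}\mathbb P(g>t)$. It follows that $\nu(A_{10})\le e^{-16}\nu(A_2)$.

If $\nu(A_2)\ge2p$, the event $\{y\in A_2,\ y^\star\notin A_1\}$ has probability at least $p$. Otherwise, the event $\{y^\star\in A_{11},\ y\notin A_{10}\}$ has probability at least $(11^{-3}-2e^{-16})p\ge p/2000$. On both events, $|y-y^\star|\ge1/h$. ∎

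**Proof of (d).** Take $b=\infty$ and $h=\sqrt\gamma$. Then $p\gtrsim h^{1+\alpha}$, and $x^k>0$ for all $k\ge1$. Lemma 10 gives the claim.

**Proof of (c).** Take $\alpha=2$ and $b=h\le1$. Then $\int e^{-G}\in[h^2/e,h^2]$, so that

$$p\ge\frac h{3e},\qquad C\le1+\frac{4e}h\le\frac{12}h.$$

Given $\gamma_0C_0\le1$, choose $h=\gamma_0C_0/12$ and scale by $s=\sqrt{\gamma_0}/h$. We call the resulting target the *wall* with parameters $(\gamma_0,C_0)$. It has $C\le C_0$.

For every $\gamma\ge\gamma_0$, the couplings of Lemma 10 satisfy

$$\mathbb P\big(|y-y^\star|\ge\gamma_0^{-1/2}\big)\ge c_1\gamma_0C_0, \tag{17}$$

where $c_1\in(0,1)$ is universal. Taking $\gamma_0=\gamma$ proves (c).

We record one more consequence. Insert (17) into Theorem 2, with $c_1\sqrt{\gamma_0}/4$ as the parameter in (8). If PSGLA is started at the wall's target and $\gamma\ge\gamma_0$, then

$$\mathscr D_k\ge c_1^2\gamma_0C_0/16\qquad\text{for all }k\ge0. \tag{18}$$

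**Lemma 11.** Let $G(x)=|x|$ and $0<b\le1$. Let $\mu^0$ be the law of $\operatorname{sign}(x^\star)\max\{|x^\star|,b\}$. Then $W_2^2(\mu^0,\mu^\star)\le b^3$, and $\mathscr D_k\ge b/12$ whenever $\gamma(k+1)\le10^{-4}b^2$.

*Proof.* The first claim follows from $\mathbb P(|x^\star|\le b)\le b$.

Let $t=\gamma(k+1)$ and $x^0=\operatorname{sign}(x^\star)\max\{|x^\star|,b\}$. Since $|y^j|\le1$, we can write $x^{k+1/2}=x^0+\sqrt{2t}\,g+w$. Here $g$ is standard normal and independent of $x^\star$, and $|w|\le t\le b/4$.

If $|x^{k+1/2}|\le b/2$, then $\sqrt{2t}\,|g|\ge|x^0|-3b/4\ge|x^\star|/4$. Hence

$$\mathbb P(|x^{k+1/2}|\le b/2)\le4\sqrt{2t}\,\mathbb E|g|\le b/20<\mathbb P(|x^\star|\le b/8).$$

The law $\mu^{k+1/2}$ is symmetric, with a positive continuous density. Its Brenier map $T$ is therefore odd and continuously differentiable, and $T(b/8)\ge b/2$. By (12) and Jensen's inequality,

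$$\mathscr D_k\ge\int_0^{b/8}(T'-1-\log T')\,\rho\ge\frac{e^{-1/8}}2\cdot\frac b8\,(3-\log4)\ge\frac b{12}. \qquad∎$$

**Proof of (a).** We may assume $C_0R^2\ge\varepsilon^2$, since otherwise the range of $k$ is empty. We take a product of two factors.

The first factor is the wall with parameters $(\gamma_0,C_0/2)$, started at its target, where $\gamma_0=64\varepsilon/(c_1^2C_0)$. If $\gamma\ge\gamma_0$, then (18) gives $\mathscr D_j\ge2\varepsilon$ for all $j$.

The second factor is the example of Lemma 11 with $b=24\varepsilon$, scaled by $s=Rb^{-3/2}$. Its initial distance is at most $R$. It contributes $b^3/R^2$ to $C$, which is at most $C_0/2$ for small $\varepsilon$. Its gaps $\mathscr D_j$, $j<k$, are at least $2\varepsilon$ provided that $\gamma k\le10^{-4}R^2/b$.

If $\gamma<\gamma_0$, this last condition holds for all $k\le c\,C_0R^2/\varepsilon^2$. This proves (a).

**Lemma 12.** Let $s\ge1$, $0<\theta\le1/4$, and

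$$G(x_1,x_2)=\max\{|x_1|+x_2/s,\,-x_2/s\}.$$

Then $C\le2$. There is a law $\mu^0$ with $W_2(\mu^0,\mu^\star)\lesssim\theta s$ such that $W_1(\bar\nu^k,\nu^\star)\ge\theta/4$ whenever $\sqrt\gamma\le\theta/200$ and $\gamma k\le s^2/16$.

*Proof.* The gradient of $G$ takes the values $(\pm1,1/s)$ and $(0,-1/s)$, so $C\le2$. Let $\tilde F(x)=\theta x_2/s$ and $\mu^0\propto e^{-\tilde F-G}$.

For $s=1$, the bound $|x_2|\le G(x)$ gives $\chi^2(\mu^0|\mu^\star)\lesssim\theta^2$. A law with Poincaré constant $C_P$ satisfies $W_2^2\le2C_P\chi^2$ [13], so $W_2(\mu^0,\mu^\star)\lesssim\theta$. Stretching the second coordinate by $s$ gives the bound for general $s$.

Apply the identity $\mathbb E\nabla V=0$ to each of the two potentials $G$ and $\tilde F+G$. It shows that $|\partial_1G|$ has mean $1/2$ under $\mu^\star$ and mean $(1-\theta)/2$ under $\mu^0$.

Consider an auxiliary run of PSGLA for the pair $(\tilde F,G)$, started at its own target $\mu^0$. By Theorem 5 with $R=0$, the mean of $|y_1|$ under its averaged dual law is at most $(1-\theta)/2+24\sqrt\gamma$.

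The auxiliary run differs from the original run by a shift of size $\gamma\theta/s$ in each Gaussian increment. The relative entropy between the two path laws is $\gamma k\theta^2/(4s^2)$. Their total variation distance is therefore at most $\theta\sqrt{\gamma k}/(2s)$.

The function $y\mapsto|y_1|$ is 1-Lipschitz and takes values in $[0,1]$ on all dual iterates. Hence

$$W_1(\bar\nu^k,\nu^\star)\ge\frac\theta2-24\sqrt\gamma-\frac{\theta\sqrt{\gamma k}}{2s}\ge\frac\theta4. \qquad∎$$

**Proof of (b).** By scaling, we may assume $C_0=4$. Set $\gamma_0=(\varepsilon/c_1)^2$. Again we take a product of two factors.

The first factor is the wall with parameters $(\gamma_0,2)$, started at its target. If $\gamma\ge\gamma_0$, then (17) shows that this marginal has $W_1$ error at least $2\varepsilon$.

The second factor is the example of Lemma 12 with $\theta=200\sqrt{\gamma_0}$ and $s=c_2R/\theta$. The universal constant $c_2$ is chosen so that the initial distance is at most $R$. The restriction on $\varepsilon$ ensures that $\theta\le1/4$ and $s\ge1$. If $\gamma<\gamma_0$ and $k\le s^2/(16\gamma_0)$, this marginal has $W_1$ error at least $\theta/4>\varepsilon$.

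Taking marginals does not increase $W_1$, and $s^2/(16\gamma_0)\gtrsim R^2/\varepsilon^4$. This proves (b) and completes the proof of Theorem 7. ∎
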